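# Min-sup duality for all right-hand sides: a converse of the Clark–Duffin theorem for weakly analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a convex optimization problem with an arbitrary number of constraints and a feasible Lagrangian dual, we ask when dual equality and primal attainment hold for every right-hand side that gives a finite dual value. Call a constraint *idle* if its multiplier vanishes at all dual feasible points. For real-valued weakly analytic convex functions on $\mathbb R^n$ (for instance, analytic or strictly convex ones) and no set constraint, the property holds if and only if finitely many constraints are idle and the problem obtained by deleting them has a linear recession cone. The same criterion is valid in locally convex spaces for weakly analytic data, provided that the constraints are continuous, the constraint set has a linear recession cone, and the reduced problem satisfies the weak local compactness assumption of Goberna, López and Volle. Without compactness, we characterize the property for weakly continuous, weakly analytic data on a Fréchet space, with no set constraint. In that setting the criterion is explicit for polynomial data on $\mathbb R^n$ or $\mathbb R^{\mathbb N}$ and for linear data, and its failure then produces an infinite duality gap for some right-hand side. The linear case extends Eidelheit's theorem from equations to inequalities.

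**Keywords** Convex infinite programming · Duality · Recession cone · Eidelheit's theorem

**Mathematics Subject Classification** Primary 90C25; Secondary 49N15 · 46N10 · 46A04

## 1 Introduction

Let $C$ be a non-empty closed convex subset of a real separated locally convex space $X$, and let $f$ and $f_t$, $t\in T$, be proper lower semicontinuous (lsc) convex functions on $X$. The index set $T$ is arbitrary. Each right-hand side $b\in\mathbb R^T$ defines a convex infinite problem

$$(P_b)\quad \inf_x f(x),\ \text{ s.t. } x\in C,\ f_t(x)\le b_t,\ t\in T,$$

with Lagrangian dual

$$(D_b)\quad \sup_\lambda\Big(\varphi(\lambda)-\sum_{t\in T}\lambda_tb_t\Big),\ \text{ s.t. }\lambda\in\mathbb R_+^{(T)},\qquad \varphi(\lambda):=\inf_C\Big(f+\sum_{t\in T}\lambda_tf_t\Big).$$

Here $\mathbb R_+^{(T)}$ consists of the non-negative families with finite support, and $0\times(+\infty)=0$. We write $(P)$ for the data $C,f,(f_t)_{t\in T}$.

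Goberna, López and Volle [10] compare $(D_b)$ with two other duals. The surrogate dual $(\Delta_b)$ excludes $\lambda=0$. The perturbational dual $(Q_b)$ restricts the infimum in $\varphi$ to the points where every $f_t$ is finite. The values satisfy

$$\sup(\Delta_b)\le\sup(D_b)\le\sup(Q_b)\le\inf(P_b).$$

We say that $(P)$ has the *universal min-sup property* if

$$\text{for every } b\in\mathbb R^T,\ \text{ either }\ \min(P_b)=\sup(D_b)\in\mathbb R\ \text{ or }\ \sup(D_b)=+\infty. \tag{U}$$

In terms of recession cones and recession functions, put

$$\operatorname{rec}(P):=C_\infty\cap[f_\infty\le0]\cap\bigcap_{t\in T}[(f_t)_\infty\le0].$$

Denoting by $\mathrm i_C$ the indicator function of $C$, consider also the condition

$$\exists\,\bar\lambda\in\mathbb R_+^{(T)}\ \text{ such that }\ f+\mathrm i_C+\sum_{t\in T}\bar\lambda_tf_t\ \text{ has weakly locally compact sublevel sets.}\tag{W}$$

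It always holds when $X=\mathbb R^n$. The following is a general form of the Clark–Duffin theorem [7].

**Theorem A** ([10, Theorem 2 and Corollary 5]) *If* (W) *holds and* $\operatorname{rec}(P)$ *is a linear space, then* $(P)$ *has property* (U).

The recession condition is not necessary, as finite linear programs show. On the other hand, for real-valued constraints and a feasible dual, [10, Theorem 3] shows that (U) amounts to the closedness of a certain convex subset of $\mathbb R^T\times\mathbb R$ in the product topology. This raises the question studied here: *which data make that set closed, and how far is Theorem A from its own converse?*

We assume throughout that

$$\Lambda:=\{\lambda\in\mathbb R^{(T)}_+:\varphi(\lambda)>-\infty\}\neq\emptyset,\quad\text{and all of } f,\ f_t\ \text{are finite at some } x_0\in C.\tag{1.1}$$

The second condition says that $\inf(P_b)<+\infty$ for some $b$, and then the first is necessary for (U). Put

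$$T_+:=\bigcup_{\lambda\in\Lambda}\operatorname{supp}\lambda,\qquad I:=T\setminus T_+.$$

The constraints indexed by $I$ are called *idle*. Deleting them gives the *reduced problem* $(P_+)$. Idle constraints may cut the feasible set, but the dual value does not depend on their right-hand sides.

Following [1], a convex function is *weakly analytic* if, whenever it is finite and constant on a non-degenerate segment, it is constant on the line through that segment. Real-analytic convex functions and strictly convex functions are examples. For real-valued weakly analytic data on $X=C=\mathbb R^n$, our answer is

$$\text{(U)}\iff I\text{ is finite and }\operatorname{rec}(P_+)\text{ is a linear space.}\tag{1.2}$$

In this class, therefore, the only way to have (U) without the Clark–Duffin condition is to add finitely many idle constraints to a problem that satisfies it.

Earlier results are of two main kinds. The first gives sufficient conditions. These include Karney's semi-infinite theorem [12], its linear version as recovered in [2], and the extension of Theorem A to relaxed duals in [6]. Rockafellar [16, Theorem 21.4] allows finitely many affine exceptions to the recession condition. Finite systems of convex polynomials are treated in [1, 3].

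The second kind characterizes duality through a closedness property, as in [10, Theorem 3] and, for all right-hand sides of a conic linear problem, in [13]. For finitely many inequalities in $\mathbb R^n$, closedness of the set of consistent right-hand sides was already studied in [5]. Ernst and Volle [9] obtained converse results in finite dimensions with a different quantifier: they fix the objective, or the feasible set, and let the other data vary. Constraints that are irrelevant to the feasibility of a finite analytic system appear in [15]. For infinite systems of linear *equations* in a Fréchet space, solvability for all right-hand sides was characterized by Eidelheit [8]. We know of no earlier statement of (1.2), even for finite $T$, or of the infinite-dimensional criteria below.

Section 2 shows, for arbitrary convex data, that too many idle constraints force an infinite duality gap (Theorem 1). Section 3 proves (1.2) in locally convex spaces, for weakly analytic data and continuous idle constraints, when $C_\infty$ is linear and $(P_+)$ satisfies (W) (Theorem 2). Section 4 drops (W) and characterizes (U) for weakly continuous, weakly analytic data on a Fréchet space, with $C=X$ (Theorem 3). There the recession condition must be strengthened by removing a closure from its dual form. Sections 5 and 6 make this criterion explicit for polynomial and for linear data. Example 2 shows that, without weak analyticity, the recession functions and the dual problems together do not determine whether (U) holds.

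## 2 Idle constraints

We denote by $X^*$ the topological dual of $X$, by $g^*$ the conjugate of a function $g$, by $\operatorname{cone}A$ the convex cone generated by $A\cup\{0\}$, and by $L^\perp$ the annihilator of a subspace $L$. Assuming $0\notin T$, we put

$$f_0:=f,\qquad T^0:=T\cup\{0\},\qquad J:=T_+\cup\{0\}.$$

We fix some $\hat\lambda\in\Lambda$. Products of real lines carry the product topology and the coordinatewise order. Consider the convex sets

$$E:=\{z\in\mathbb R^{T^0}:\ \exists x\in C\text{ with } f_t(x)\le z_t\text{ for all }t\in T^0\},$$

$$H:=\Big\{z\in\mathbb R^{T^0}:\ z_0+\sum_{t\in T}\lambda_tz_t\ge\varphi(\lambda)\text{ for all }\lambda\in\Lambda\Big\}.$$

The first is the set introduced in [10, Sect. 5]. The second is closed, contains $E$, and consists of the pairs $(r,b)$ with $\sup(D_b)\le r$. Hence

$$\text{(U)}\iff E=H.\tag{2.1}$$

Let $E_J$ and $H_J$ be the corresponding subsets of $\mathbb R^J$ for $(P_+)$. The two problems have the same dual feasible set, so

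$$H=H_J\times\mathbb R^I.\tag{2.2}$$

We also recall from [10, Sect. 5] (see also [11, Proposition 2.1]) that

$$H=\operatorname{cl}E\quad\text{if the } f_t,\ t\in T,\text{ are real-valued.}\tag{2.3}$$

Indeed, a point outside $\operatorname{cl}E$ is strictly separated from $E$ by some $\alpha\in\mathbb R_+^{(T^0)}$. Adding a small multiple of $(1,\hat\lambda)$ preserves strict separation and makes $\alpha_0>0$. Dividing by $\alpha_0$ gives one of the inequalities defining $H$, violated at that point.

**Remark 1** If (U) holds, then $(Q_b)$ has the same value as $(D_b)$ for all $b$. If $T_+\ne\emptyset$, then $\sup(\Delta_b)=\sup(D_b)$ for all $b$, because $\varphi(\theta\lambda)\ge(1-\theta)\varphi(0)+\theta\varphi(\lambda)$ for $0<\theta<1$. If $T_+=\emptyset$, then $\sup(\Delta_b)=-\infty$. So, for real-valued constraints, a characterization of (U) settles the question for all three duals.

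Once the idle coordinates are removed, the standard compactness argument for efficient points (cf. [4]) becomes available.

**Lemma 1** *Every point of* $H_J$ *majorizes a minimal point of* $H_J$. *If* $z$ *is minimal and* $x\in C$ *satisfies* $f_j(x)\le z_j$ *for all* $j\in J$, *then equality holds for all* $j\in J$.

*Proof* Let $y\in H_J$ and $K:=\{z\in H_J:z\le y\}$. Given $j\in J$, choose $\lambda\in\Lambda$ with $\lambda_j>0$, where $\lambda_0:=1$. Every $z\in K$ satisfies

$$\lambda_jz_j\ge\varphi(\lambda)-\sum_{i\in J\setminus\{j\}}\lambda_iy_i.$$

Thus $K$ is a closed subset of a product of compact intervals, and is compact. By the finite intersection property, every chain in $K$ has a lower bound in $K$. Zorn's lemma gives the first assertion. The second holds because $(f_j(x))_{j\in J}\in H_J$. □

To measure the size of $I$, we associate with each continuous seminorm $p$ on $X$ the set

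$$I(p):=I\cap\bigcup\Big\{\operatorname{supp}\lambda:\ \lambda\in\mathbb R^{(T)}_+,\ \inf_C\Big(f+p+\sum_{t\in T}\lambda_tf_t\Big)>-\infty\Big\}.$$

It indexes the constraints that cease to be idle when $p$ is added to the objective. Clearly $I(0)=\emptyset$. If $X$ is normed, then $I(\|\cdot\|)=I$: each $f_t$ has a continuous affine minorant, so one can add a small positive number to $\hat\lambda_t$.

**Theorem 1** *If* $I(p)$ *is infinite for some continuous seminorm* $p$, *then there is* $b\in\mathbb R^T$ *such that* $\sup(D_b)\in\mathbb R$ *and* $\inf(P_b)=+\infty$.

*Proof* Choose distinct $t_1,t_2,\ldots\in I(p)$, together with $\lambda^n\in\mathbb R_+^{(T)}$ and $c_n\in\mathbb R$ such that $\lambda^n_{t_n}>0$ and

$$f+p+\sum_t\lambda_t^nf_t\ge c_n\quad\text{on } C.$$

Put $b_t:=f_t(x_0)$ for $t\in T_+$. Choose $b_{t_n}\le0$ so that

$$\lambda^n_{t_n}b_{t_n}\le c_n-n-\sum_{t\in T_+}\lambda_t^nb_t,$$

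and put $b_t:=0$ for the other idle indices. By (2.2), $\sup(D_b)\le f(x_0)$, so this value is real. If $x$ is feasible for $(P_b)$, then for every $n$,

$$c_n\le f(x)+p(x)+\sum_{t\in T_+}\lambda^n_tb_t+\lambda^n_{t_n}b_{t_n}\le f(x)+p(x)+c_n-n.$$

Hence $f(x)=+\infty$. □

The next three lemmas serve to restore the idle constraints after the reduced problem has been solved. Let $g_t$, $t\in I$, be any real-valued continuous convex functions on a locally convex space $L$. For a continuous seminorm $p$ on $L$, put

$$N(p):=\bigcup\Big\{\operatorname{supp}\lambda:\ \lambda\in\mathbb R_+^{(I)},\ \inf_L\Big(p+\sum_{t\in I}\lambda_tg_t\Big)>-\infty\Big\}.$$

When $L$ is a subspace of $X$ and the $g_t$ are the restrictions of the idle constraints, we write $N_L(p)$.

**Lemma 2** *For every finite* $S\subset I$ *and every* $R\in\mathbb R$, *there is* $y\in L$ *such that*

$$p(y)\le1,\qquad g_t(y)\le g_t(0)+1\ \ (t\in S\cap N(p)),\qquad g_t(y)\le-R\ \ (t\in S\setminus N(p)).$$

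*Proof* Consider the problem on $L$ with objective $p$ and constraints $g_t$. It satisfies (1.1), and its non-idle indices form the set $N(p)$. Define $z_0:=0$, $z_t:=g_t(0)$ for $t\in N(p)$, and $z_t:=-R-1$ otherwise. By (2.2) and (2.3), $z\in\operatorname{cl}E$. Approximate $z$ within $1$ in the coordinates of $S\cup\{0\}$. □

**Lemma 3** *Assume that the idle constraints are real-valued and continuous. Let* $L$ *be a subspace of* $X$ *such that*

$$\forall u\in L^\perp\ \ \exists\alpha\in\mathbb R_+^{(J)}:\quad\inf_C\Big(\sum_{j\in J}\alpha_jf_j-u\Big)>-\infty.\tag{2.4}$$

*Then* $N_L(p)\subset I(p)$ *for every continuous seminorm* $p$ *on* $X$. *In particular,* $N_L(0)=\emptyset$.

*Proof* Let $\lambda\in\mathbb R_+^{(I)}$ be such that $g:=p+\sum_{t\in I}\lambda_tf_t$ is bounded below on $L$. Since $g$ is continuous, Fenchel's duality theorem [19, Theorem 2.8.7] gives $u\in L^\perp$ such that $g+u$ is bounded below on $X$. With $\alpha$ as in (2.4), the function

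$$g+\sum_{j\in J}\alpha_jf_j+\Big(f+\sum_{t\in T}\hat\lambda_tf_t\Big)$$

is bounded below on $C$. Dividing by $1+\alpha_0$ and using $p/(1+\alpha_0)\le p$, we obtain $\operatorname{supp}\lambda\subset I(p)$. □

**Lemma 4** *Assume that the idle constraints are real-valued and that* $(P_+)$ *has property* (U). *Let* $L\subset\operatorname{rec}(P_+)$ *be a subspace in which the system* $\{f_t(y)\le\nu_t,\ t\in I\}$ *is solvable for every* $\nu\in\mathbb R^I$. *Then* $(P)$ *has property* (U).

*Proof* Let $(z,\nu)\in H_J\times\mathbb R^I$. Choose $x\in C$ with $f_j(x)\le z_j$ for $j\in J$. Then choose $y\in L$ with $f_t(y)\le2\nu_t-f_t(2x)$ for $t\in I$. Since $y\in\operatorname{rec}(P_+)$, the point $x':=x+y/2$ belongs to $C$ and satisfies $f_j(x')\le z_j$ for $j\in J$. For $t\in I$, convexity gives

$$f_t(x')\le\tfrac12f_t(2x)+\tfrac12f_t(y)\le\nu_t.$$

Thus $E=H$. □

## 3 The min-sup property under weak local compactness

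### 3.1 Necessity of the recession condition

The first result needs neither compactness nor continuity.

**Proposition 1** *Assume that* $(P)$ *has property* (U), *that* $C_\infty$ *is a linear space, and that the* $f_j$, $j\in J$, *are weakly analytic. Then* $\operatorname{rec}(P_+)$ *is a linear space.*

*Proof* Let $z$ be a minimal point of $H_J$. By (2.1), (2.2) and Lemma 1, there is $\bar x\in C$ with $f_j(\bar x)=z_j$ for all $j\in J$.

Let $d\in\operatorname{rec}(P_+)$. For $s\ge0$ we have $\bar x+sd\in C$ and $f_j(\bar x+sd)\le z_j$ for all $j\in J$. By Lemma 1, these inequalities are equalities. Weak analyticity makes each $f_j$ constant on $\bar x+\mathbb Rd$, so $(f_j)_\infty(-d)\le0$. Since also $-d\in C_\infty$, we get $-d\in\operatorname{rec}(P_+)$. □

### 3.2 The main result

**Theorem 2** *Assume that* $(P_+)$ *satisfies* (W) *and that the idle constraints are real-valued and continuous. Consider the statements:*

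(i) $(P)$ *has property* (U).

(ii) $I$ *is finite and* $\operatorname{rec}(P_+)$ *is a linear space.*

*Then* (ii) *implies* (i). *If, in addition,* $C_\infty$ *is a linear space and the* $f_j$, $j\in J$, *are weakly analytic, then* (i) *and* (ii) *are equivalent.*

*Proof* Let $\ell:=f+\mathrm i_C+\sum_{t\in T_+}\bar\lambda_tf_t$ have weakly locally compact sublevel sets.

Assume (ii), and put $L:=\operatorname{rec}(P_+)$. By Theorem A, $(P_+)$ has property (U). (If $T_+$ is empty, add the constraint $0\le0$ before applying that theorem.)

To verify (2.4), let $u\in L^\perp$ and consider the consistent problem

$$\inf_x\,-u(x),\ \text{ s.t. } x\in C,\ f_j(x)\le f_j(x_0),\ j\in J.$$

Its recession cone is $L$. It also satisfies (W). Indeed, $u$ is bounded on a weak neighborhood of any point, so each sublevel set of $\ell-u$ is weakly closed and locally contained in a sublevel set of $\ell$. By Theorem A, the dual value of this problem is real. Any dual feasible point is an $\alpha$ as required in (2.4).

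Lemma 3 now gives $N_L(0)=\emptyset$. Since $I$ is finite, Lemma 2 with $p=0$ and $S=I$ shows that the idle constraints can be satisfied in $L$ for every right-hand side. Lemma 4 yields (i).

Conversely, assume (i) and the additional hypotheses. By Proposition 1, $\operatorname{rec}(P_+)$ is a linear space. The closed convex set

$$Z:=\{x\in C:f_j(x)\le f_j(x_0),\ j\in J\}$$

lies in a sublevel set of $\ell$, so $x_0$ has a weakly compact neighborhood $K$ in $Z$. By convexity, $Z$ is covered by the weakly compact sets $K_n:=x_0+n(K-x_0)$, $n\ge1$.

Suppose that $I$ contains distinct indices $t_1,t_2,\ldots$ Each $f_{t_n}$ is bounded below on $K_n$, so we may choose $\nu\in\mathbb R^I$ with $\nu_{t_n}<\inf_{K_n}f_{t_n}$ for every $n$. No point of $Z$ satisfies all the inequalities $f_t\le\nu_t$, $t\in I$. Hence $((f_j(x_0))_{j\in J},\nu)$ belongs to $H\setminus E$, contradicting (i). □

Since (W) is automatic in finite dimensions, we obtain (1.2).

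**Corollary 1** *Let* $X=C=\mathbb R^n$, *and let* $f$ *and the* $f_t$ *be real-valued, convex and weakly analytic. Then* (U) *holds if and only if finitely many constraints are idle and* $\operatorname{rec}(P_+)$ *is a linear space.*

**Example 1** Let $X=C=\mathbb R^2$, $T=\,]0,1]\cup\{2\}$, and

$$f(x)=x_1,\qquad f_t(x)=(x_1-t)^2\ \ (0<t\le1),\qquad f_2(x)=\exp(x_1+x_2)+x_2.$$

Here $\operatorname{rec}(P)=\{0\}\times\mathbb R_-$, so Theorem A does not apply. However, $I=\{2\}$ and $\operatorname{rec}(P_+)=\{0\}\times\mathbb R$, so (U) holds.

If the summand $x_2$ is removed from $f_2$, then no constraint is idle, the recession cone is unchanged, and (U) fails. It also fails if the original $f_2$ is repeated infinitely many times.

**Example 2** Let $X=C=\mathbb R$, $f=0$ and $T=\mathbb N$. For $f_t(x)=\max\{x,0\}$ we have $E=H=\mathbb R_+^{T^0}$. So (U) holds, although $\operatorname{rec}(P_+)=\mathbb R_-$ is not a linear space.

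For $f_t(x)=\max\{x+t,0\}$, the recession functions are the same, and so is the dual function $\varphi\equiv0$. Yet for $b=0$ the primal problem is inconsistent and the dual value is $0$. Thus, for general convex data, no condition on the recession functions and the dual problems can characterize (U).

## 4 The min-sup property in Fréchet spaces

In the rest of the paper, unless stated otherwise, $X$ is a Fréchet space, $C=X$, and $f$ and the $f_t$ are real-valued and continuous. Infinitely many idle constraints may now be compatible with (U), so we first determine when they can be satisfied for every right-hand side.

### 4.1 Systems that are solvable for every right-hand side

The series construction below is modelled on the proofs of Eidelheit's theorem [8] and of the open mapping theorem for convex relations [18].

**Proposition 2** *Let* $g_t$, $t\in I$, *be real-valued continuous convex functions on a Fréchet space* $L$. *The system* $\{g_t(y)\le\nu_t,\ t\in I\}$ *is solvable for every* $\nu\in\mathbb R^I$ *if and only if* $N(0)=\emptyset$ *and* $N(p)$ *is finite for every continuous seminorm* $p$.

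*Proof* Assume that the system is always solvable. Then no $\lambda\ne0$ makes $\sum_t\lambda_tg_t$ bounded below, so $N(0)=\emptyset$. Consequently all constraints are idle for the objective $0$, and the sets $I(p)$ of that problem are the sets $N(p)$. They are finite by Theorem 1.

Conversely, choose continuous seminorms $0=p_0\le p_1\le\cdots$ such that every continuous seminorm is majorized by one of them. The finite sets $N_k:=N(p_k)$ increase, and $N_0=\emptyset$. Their union is $I$, because each $g_t$ has a continuous affine minorant.

Fix $\nu\in\mathbb R^I$. We choose $y_0,y_1,\ldots$ successively, applying Lemma 2 with $p=p_k$, $S=N_{k+1}$ and $R$ large. This gives

$$p_k(y_k)\le1,\qquad g_t(y_k)\le g_t(0)+1\quad(t\in N_k),\tag{4.1}$$

$$\sum_{i=0}^k2^{-i-1}g_t(y_i)+2^{-k-1}\big(g_t(0)+1\big)\le\nu_t\quad(t\in N_{k+1}\setminus N_k).\tag{4.2}$$

By (4.1) and completeness, the sums $s_n:=\sum_{i=0}^n2^{-i-1}y_i$ converge to some $y\in L$.

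Let $t\in N_{k+1}\setminus N_k$. For $i>k$ we have $t\in N_i$, so $g_t(y_i)\le g_t(0)+1$. Convexity and (4.2) give, for $n\ge k$,

$$g_t(s_n)\le\sum_{i=0}^n2^{-i-1}g_t(y_i)+2^{-n-1}g_t(0)\le\nu_t.$$

Hence $g_t(y)\le\nu_t$. □

### 4.2 Weakly continuous data

Assume now that the $f_j$, $j\in J$, are weakly continuous and weakly analytic. Weak continuity is automatic in $\mathbb R^n$ and in $\mathbb R^{\mathbb N}$, and it holds for continuous affine functions on any $X$. Put

$$V_j:=\operatorname{span}\operatorname{dom}f_j^*,\qquad V:=\sum_{j\in J}V_j,\qquad G:=\operatorname{cone}\bigcup_{j\in J}\operatorname{dom}f_j^*,$$

$$L:=\{x\in X:u(x)=0\text{ for all }u\in V\}.$$

By Fenchel's inequality,

$$\text{each } u\in G\text{ is majorized, up to a constant, by }\sum_{j\in J}\alpha_jf_j\text{ for some }\alpha\in\mathbb R^{(J)}_+.\tag{4.3}$$

Each $f_j$ is bounded above on a weak neighborhood of the origin, hence on a closed subspace of finite codimension. Every element of $\operatorname{dom}f_j^*$ vanishes on that subspace, so $V_j$ is finite-dimensional.

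Let $V_j^\#$ and $V^\#$ denote the algebraic duals. The evaluation map $\pi_j:X\to V_j^\#$ is onto, and $f_j=\hat f_j\circ\pi_j$, where

$$\hat f_j(\eta):=\sup\{\eta(u)-f_j^*(u):u\in\operatorname{dom}f_j^*\}.$$

Thus $\hat f_j$ is a finite, hence continuous, convex function on $V_j^\#$. Moreover,

$$\hat f_j\text{ is not constant on any non-degenerate segment of }V_j^\#.\tag{4.4}$$

Indeed, suppose that it is constant on $[\pi_jx,\pi_jx']$. Then $f_j$ is constant on $x+\mathbb R(x'-x)$. Every $u\in\operatorname{dom}f_j^*$ therefore vanishes at $x'-x$, and $\pi_jx=\pi_jx'$.

For $\xi\in V^\#$, put $\hat F(\xi):=(\hat f_j(\xi|_{V_j}))_{j\in J}$. Call $\xi$ *efficient* if $\hat F(\xi)$ is minimal in $\hat F(V^\#)$. Say that $x\in X$ *represents* $\xi$ if $u(x)=\xi(u)$ for all $u\in V$.

**Theorem 3** *Let* $X=C$ *be a Fréchet space, let all the data be real-valued and continuous, and let the* $f_j$, $j\in J$, *be weakly continuous and weakly analytic. Then* (U) *holds if and only if the following three conditions are fulfilled:*

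(a) $G$ *is a linear space, that is,* $G=V$.

(b) *Every efficient* $\xi\in V^\#$ *is represented by a point of* $X$.

(c) $N_L(0)=\emptyset$, *and* $N_L(p)$ *is finite for every continuous seminorm* $p$ *on* $X$.

*Proof* *Step 1:* (U) *implies* (a). Let $z$ be minimal in $H_J$, and take $\bar x$ with $f_i(\bar x)=z_i$ for all $i\in J$. Fix $j\in J$. For $\varepsilon>0$ and finite $S\subset J$ containing $j$, put

$$Z(S,\varepsilon):=\{x\in X:f_i(x)\le z_i+\varepsilon,\ i\in S\},\qquad A(S,\varepsilon):=\operatorname{cl}\pi_j\big(Z(S,\varepsilon)\big).$$

Let $\eta$ belong to all the sets $A(S,\varepsilon)$. By continuity, $\hat f_j(\eta)\le z_j$, and every $Z(S,\varepsilon)$ contains a point $x$ with $f_j(x)\le\hat f_j(\eta)+\varepsilon$. So the vector obtained from $z$ by replacing $z_j$ with $\hat f_j(\eta)$ belongs to $\operatorname{cl}E_J=H_J$. Minimality gives $\hat f_j(\eta)=z_j$.

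The intersection of the sets $A(S,\varepsilon)$ is convex and contains $\pi_j\bar x$, and we have just shown that $\hat f_j$ is constant on it. By (4.4), it equals $\{\pi_j\bar x\}$. These closed sets are directed downwards in the finite-dimensional space $V_j^\#$. By compactness, one of them misses the unit sphere centered at $\pi_j\bar x$. Being convex and containing $\pi_j\bar x$, that set is bounded.

For this choice of $(S,\varepsilon)$, every $u\in V_j$ is bounded above on $Z(S,\varepsilon)$, and $\bar x$ is a Slater point of the inequalities defining $Z(S,\varepsilon)$. The Lagrange multiplier theorem [19, Theorem 2.9.3] gives $\alpha\in\mathbb R^S_+$ such that $u-\sum_{i\in S}\alpha_if_i$ is bounded above on $X$. By the formula for the conjugate of a sum of continuous convex functions [19, Theorem 2.8.7],

$$u\in\sum_{i\in S}\alpha_i\operatorname{dom}f_i^*\subset G.$$

Thus $V_j\subset G$ for all $j\in J$, which proves (a).

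*Step 2: under* (a), *the minimal points of* $H_J$ *are the vectors* $\hat F(\xi)$ *with* $\xi$ *efficient.* On each finite-dimensional subspace of $V$, a given $\xi\in V^\#$ agrees with evaluation at a point of $X$. Hence $\hat F(V^\#)\subset H_J$. It suffices to show that every $z\in H_J$ majorizes some $\hat F(\xi)$.

By (2.3), there is a net $(x_\gamma)$ with $\limsup_\gamma f_j(x_\gamma)\le z_j$ for all $j\in J$. We may take it to be an ultranet. For $u\in V$, apply (4.3) to $u$ and to $-u$, both of which lie in $G$. The net $u(x_\gamma)$ is then eventually bounded, so it converges to a real number $\xi(u)$. This defines $\xi\in V^\#$, and continuity of the $\hat f_j$ gives $\hat F(\xi)\le z$.

*Step 3:* (U) *implies* (b) *and* (c). Let $\xi$ be efficient; such a point exists by Lemma 1 and Steps 1 and 2. Suppose that $\hat F(\eta)\le\hat F(\xi)$. By convexity and efficiency, $\hat F$ is constant on $[\xi,\eta]$, so $\eta=\xi$ by (4.4). Therefore any $x$ with $(f_j(x))_{j\in J}\le\hat F(\xi)$ represents $\xi$. By (U), such a point $\bar x$ exists. This proves (b).

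Given $\nu\in\mathbb R^I$, properties (U) and (2.2) provide $x\in X$ such that

$$(f_j(x))_{j\in J}\le\hat F(\xi),\qquad f_t(x)\le2\nu_t-f_t(-\bar x)\quad(t\in I).$$

Both $x$ and $\bar x$ represent $\xi$, so $y:=(x-\bar x)/2$ belongs to $L$. Convexity gives $f_t(y)\le\nu_t$ for all $t\in I$. Proposition 2, applied in the closed subspace $L$, yields (c).

*Step 4: sufficiency.* By Lemma 1, Step 2 and (b), we have $E_J=H_J$, so $(P_+)$ has property (U). Every continuous seminorm on $L$ is majorized by the restriction of one on $X$. Hence (c) and Proposition 2 show that the idle constraints can be satisfied in $L$ for every right-hand side. Since $L\subset\operatorname{rec}(P_+)$, Lemma 4 applies. □

Conditions (b) and (c) simplify when $V$ is small. For a continuous seminorm $p$, let

$$X_p^*:=\{u\in X^*:|u|\le\beta p\text{ for some }\beta\ge0\},$$

and consider the condition

$$V\cap X_p^*\ \text{ is finite-dimensional for every continuous seminorm } p.\tag{F}$$

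It always holds in $\mathbb R^n$ and in $\mathbb R^{\mathbb N}$, where each $X_p^*$ is finite-dimensional. We use two classical theorems on a Fréchet space $X$.

- *Eidelheit's theorem* ([8], [14, Theorem 26.27]). Let $u_1,u_2,\ldots\in X^*$ be linearly independent. The equations $u_n(x)=y_n$, $n\ge1$, are solvable for every $y\in\mathbb R^{\mathbb N}$ if and only if $\operatorname{span}\{u_n\}$ meets each $X_p^*$ in a finite-dimensional space.
- *The Krein–Šmulian theorem* [17, IV.6.4]. A convex subset of $X^*$ is $w^*$-closed if its intersection with the polar of each neighborhood of the origin is $w^*$-closed.

**Corollary 2** *Under the assumptions of Theorem 3, suppose that* (F) *holds. Then* (U) *holds if and only if* $G$ *is a linear space and* $I(p)$ *is finite for every continuous seminorm* $p$.

*Proof* Necessity follows from Theorems 1 and 3.

For sufficiency, note that (F) makes the dimension of $V$ at most countable. By Eidelheit's theorem (or linear algebra, if the dimension is finite), every $\xi\in V^\#$ is represented in $X$. This gives (b). By (F) and the Krein–Šmulian theorem, $V$ is $w^*$-closed, so $L^\perp=V=G$. Now (4.3) gives (2.4), and Lemma 3 gives (c). □

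By polarity, $\operatorname{rec}(P_+)$ is a linear space exactly when the $w^*$-closure of $G$ is one (cf. [10, Proposition 1]). The next example shows that this weaker condition cannot replace (a).

**Example 3** On $X=\mathbb R^{\mathbb N}$, take $f=0$ and

$$f_{k,n}(x)=\exp(nx_k-x_{k+1}),\qquad k\in\mathbb N,\ n\in\mathbb Z.$$

No constraint is idle. A recession direction $d$ satisfies $nd_k\le d_{k+1}$ for all $k$ and $n$, so $\operatorname{rec}(P_+)=\{0\}$. However, any finitely many constraint functions can be made arbitrarily small simultaneously, by letting the coordinates grow fast. For $b=0$ the dual value is thus $0$, while the primal problem is inconsistent.

**Example 4** On $X=\ell^2$, take $f=0$ and $f_n(x)=(x_n-c_n)^2$, $n\in\mathbb N$, where $c\in\mathbb R^{\mathbb N}$. Then $I=\emptyset$, the cone $G=V$ is the space of finitely supported sequences, and the only efficient point of $V^\#=\mathbb R^{\mathbb N}$ is $c$. By Theorem 3, (U) holds exactly when $c\in\ell^2$. So (b) does not follow from (a) and (c), and (F) is not necessary for nonlinear data.

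## 5 Polynomial problems

For convex polynomials, condition (a) is automatic. When $T$ is finite and $X=\mathbb R^n$, the next result reduces to the known closedness theorem for convex polynomial systems [1, 3].

**Corollary 3** *Let* $X=C$ *be* $\mathbb R^n$ *or* $\mathbb R^{\mathbb N}$, *and let* $f$ *and the* $f_t$ *be convex polynomials, each in finitely many variables. The following statements are equivalent:*

(i) $(P)$ *has property* (U).

(ii) $(P_b)$ *is consistent whenever* $\sup(D_b)<+\infty$.

(iii) $I(p)$ *is finite for every continuous seminorm* $p$. *For* $X=\mathbb R^n$, *this means that* $I$ *is finite.*

*Proof* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 1. By Corollary 2, it remains to prove that $G=V$.

Fix $\lambda\in\Lambda$ and put

$$S:=\{0\}\cup\operatorname{supp}\lambda,\qquad V_S:=\sum_{j\in S}V_j,\qquad G_S:=\operatorname{cone}\bigcup_{j\in S}\operatorname{dom}f_j^*.$$

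Let $d\in X$ satisfy $u(d)\le0$ for all $u\in G_S$. For $j\in S$, the function $s\mapsto f_j(sd)$ is a non-increasing convex polynomial on $\mathbb R$, and is therefore affine. Since $f+\sum_t\lambda_tf_t$ is bounded below, all these affine functions have slope zero. Hence $u(d)=0$ for all $u\in V_S$.

By the bipolar theorem, $G_S$ is dense in the finite-dimensional space $V_S$. Being convex, it equals $V_S$. As $\lambda$ varies in $\Lambda$, the sets $S$ cover $J$, so $G=V$. □

## 6 Linear infinite problems

Let $X$ be a Fréchet space and $c^*,x_t^*\in X^*$, and consider

$$(P_b)\quad\inf_x\,\langle c^*,x\rangle,\ \text{ s.t. }\langle x_t^*,x\rangle\le b_t,\ t\in T.$$

In this case

$$\Lambda=\Big\{\lambda\in\mathbb R_+^{(T)}:c^*+\sum_{t\in T}\lambda_tx_t^*=0\Big\},\qquad V=\operatorname{span}\{c^*;\ x_t^*,\ t\in T_+\},$$

and $(D_b)$ is the Haar dual, which maximizes $-\sum_t\lambda_tb_t$ over $\Lambda$. An idle index belongs to $I(p)$ if and only if it lies in the support of some $\lambda\in\mathbb R^{(T)}_+$ with $|c^*+\sum_t\lambda_tx_t^*|\le p$. In contrast with Example 4, condition (F) is now necessary.

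**Theorem 4** *For the linear problem above, with* $X$ *Fréchet and* $\Lambda\neq\emptyset$, *the following statements are equivalent:*

(i) $(P)$ *has property* (U).

(ii) $(P_b)$ *is consistent whenever* $\sup(D_b)<+\infty$.

(iii) *For every continuous seminorm* $p$, *the space* $V\cap X_p^*$ *is finite-dimensional and the set* $I(p)$ *is finite.*

*If* $X$ *is a Banach space,* (iii) *means that* $V$ *is finite-dimensional and* $I$ *is finite.*

*Proof* The equations defining $\Lambda$ show that $-c^*\in G$ and that $-x_t^*\in G$ for $t\in T_+$. Thus $G=V$, and (iii) implies (i) by Corollary 2. Clearly (i) implies (ii).

Assume (ii). The sets $I(p)$ are finite by Theorem 1. Suppose that some $V\cap X_p^*$ is infinite-dimensional. Choose $u_1,u_2,\ldots\in V$ with $|u_n|\le p$, linearly independent modulo $\mathbb Rc^*$. Since $G=V$, we can write

$$-u_n=\alpha_nc^*+\sum_{t\in T_+}\lambda_t^nx_t^*,\qquad\alpha_n\ge0,\quad\lambda^n\in\mathbb R_+^{(T_+)}.$$

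Take $\xi\in V^\#$ with $\xi(c^*)=0$ and $\xi(u_n)=n(1+\alpha_n)$ for all $n$. Put $b_t:=\xi(x_t^*)$ for $t\in T_+$, and $b_t:=0$ for $t\in I$. Every $\lambda\in\Lambda$ satisfies $-\sum_t\lambda_tb_t=\xi(c^*)=0$, so $\sup(D_b)=0$.

By (ii), $(P_b)$ has a feasible point $x$. Then

$$-u_n(x)\le\alpha_n\langle c^*,x\rangle+\sum_{t\in T_+}\lambda_t^nb_t=\alpha_n\langle c^*,x\rangle-n(1+\alpha_n).$$

Hence $p(x)\ge u_n(x)\ge n$ for all $n\ge\langle c^*,x\rangle$, which is impossible. This proves (iii). The last assertion follows from $X^*_{\|\cdot\|}=X^*$ and $I(\|\cdot\|)=I$. □

**Remark 2** For $c^*=0$, the finite Farkas lemma shows that $\sup(D_b)<+\infty$ exactly when every finite subsystem is consistent. Theorem 4 then describes the families $(x_t^*)$ for which consistency of all finite subsystems implies consistency, whatever the right-hand side. Eidelheit's theorem, which was used in the proof, is the case of a family $\{\pm u_n\}$ with the $u_n$ linearly independent.

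**Example 5** Let $T$ be the arc set of a directed graph on $\mathbb N$. On $X=\mathbb R^{\mathbb N}$, take $c^*=0$ and the constraints

$$x_v-x_u\le b_{uv},\qquad(u,v)\in T.$$

Then $\Lambda$ consists of the finitely supported non-negative circulations. So the dual value is finite exactly when no directed cycle has negative length, and the idle arcs are those on no directed cycle.

Every continuous seminorm is majorized by some $p_k(x):=k\sum_{i\le k}|x_i|$. Decomposing a finitely supported flow into paths and cycles shows that $I(p_k)$ consists of the idle arcs on directed paths with both ends in $\{1,\ldots,k\}$. By Theorem 4, the system is solvable for every $b$ without negative cycles if and only if, for each pair of vertices $u,v$, only finitely many idle arcs lie on directed paths from $u$ to $v$.

**Remark 3** Metrizability cannot be dropped from Theorem 4. Let $B$ be the set of all real sequences and $X=\mathbb R^{\mathbb N\sqcup B}$. Take $c^*=0$ and the constraints

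$$x_\beta-x_n\le b_{n,\beta},\qquad n\in\mathbb N,\ \beta\in B.$$

Here $\Lambda=\{0\}$ and $V=\{0\}$. Each $I(p)$ is finite, because $p$ depends on finitely many coordinates and no cancellation between arcs is possible. Thus (iii) holds. Nevertheless, the system with $b_{n,\beta}=-\beta_n$ is inconsistent: given $x$, the sequence $\beta_n:=x_n+n$ would force $x_\beta\le-n$ for all $n$.
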